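# The least number of fixed contracted cumulant matrices for Multidimensional Independent Component Analysis by orthogonal joint block-diagonalization

Claude

*Autonomous unpublished manuscript*

**Abstract**

The SJADE$_r$ algorithm separates vector sources from $n$ whitened observations by jointly block-diagonalizing $N=\binom{n+r-3}{r-2}$ contracted cumulant matrices of order $r$. This paper asks how far $N$ can be reduced when the contractions are fixed in advance and must give the same orthogonal block-diagonalizers for every mixture. Let $\mu=\frac{N}{r-1}+\frac{N-1}{n-1}$. First, any choice of fewer than $\mu$ contractions is shown to split some irreducible source, even if such choices are combined over finitely many orders. Second, almost every choice of $\lceil\mu\rceil+1$ contractions is proved to work for all mixtures at once. This holds for all $n\ge2$ when $r\ge5$, and for all sufficiently large $n$ when $r=4$. For $r\ge4$ and large $n$, the set can therefore be shortened by a factor tending to $r-1$, and no more. Third, a topological obstruction gives the exact minimum in infinitely many dimensions for each $r\ge4$. On order 3, no reduction is possible.

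*Keywords:* Multidimensional Independent Component Analysis; Higher-order cumulant; Joint Block-Diagonalization; Lower bound; Generic forms.

## 1. Introduction

Multidimensional independent component analysis (MICA), introduced by Cardoso [6], deals with observations

$$\mathbf x=\mathbf A\mathbf s=\mathbf A_1\mathbf s_1+\dots+\mathbf A_p\mathbf s_p\in\mathbb R^n, \tag{1}$$

where the sources $\mathbf s_i$ are independent random vectors. Each is assumed irreducible, meaning that no invertible linear map turns it into two independent subvectors. Theis [16] proposed to estimate $\mathbf A$ by joint block-diagonalization (JBD) of the fourth-order cumulant matrices of JADE [7]. Ould-Baba, Antoni and Robin [15] proved that $\mathbf A$ block-diagonalizes the contracted cumulant matrices of every order $r$, which gives the algorithms SJADE$_r$. After discarding the repetitions due to symmetry, they retain

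$$N_r(n)=\binom{n+r-3}{r-2} \tag{2}$$

matrices [15, Eqs. (40)–(41)]. The cost of a JBD sweep is proportional to this number. Two questions follow:

- can a shorter list of contractions be fixed once and for all, without creating a spurious solution for any mixture?
- can short lists on several orders, combined as in [15, Section 7], replace a long list on one order?

The answers are governed by the mean of the cardinalities (2) over the dimensions $2,\dots,n$:

$$\mu_r(n)=\frac1{n-1}\sum_{s=2}^nN_r(s)=\frac{\binom{n+r-2}{r-1}-1}{n-1}=\frac{N_r(n)}{r-1}+\frac{N_r(n)-1}{n-1}. \tag{3}$$

The shortest list has $\lceil\mu_r(n)\rceil$ or $\lceil\mu_r(n)\rceil+1$ members, for all $n$ if $r\ge5$ and for large $n$ if $r=4$ (Theorem 8). Finitely many lists that are each below their threshold also fail together (Theorem 4).

Smaller sets of matrices have been used for scalar sources, notably the data-dependent eigenmatrices of [7] and the subsets of fast JADE variants [17]. For JBD, Maehara and Murota [12] and Cai and Li [5] identify the block structure of a given set of matrices from its commutant or a related linear space. These works do not bound the length of a list that serves all MICA models. To the author's knowledge, (2) had not been improved for this purpose.

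The closest mathematical results concern generic forms. Hochster and Laksov [11] proved that generic forms of equal degree, multiplied by the variables, span a space of the largest possible dimension. Their stratification by rank, revisited for higher degrees by Boij, Dannetun and Lundqvist [4], is a model for the count made here. Nenashev [14] and Blomenhofer and Casarotti [2] treat multipliers of any degree, with an uncertainty equal to the dimension of the multiplier space. For quadratic multipliers this is of order $n^2$, as large as $\mu_4(n)$ itself. Moreover, these results fix the multiplier space, whereas MICA requires one list that works for all orthogonal splittings of $\mathbb R^n$. Dimension counts and topological obstructions for such uniform statements are familiar from phase retrieval and quantum tomography [1, 10].

Section 2 gives the algebraic form of the problem. Section 3 contains the lower bound and the sources that witness it. Section 4 provides the dimension estimate which is the main technical step, and Section 5 derives the main result. Section 6 compares it with the case of a single mixture. The proofs are deferred to the Appendices.

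## 2. Generalities

### 2.1. Assumptions

Throughout, $n\ge2$ and $r\ge3$. Random vectors are real and standardized (zero mean, identity covariance), with finite moments of the orders used. The mixing matrix and the block-diagonalizers are orthogonal. A JBD of symmetric matrices is then a decomposition of $\mathbb R^n$ into mutually orthogonal common invariant subspaces.

### 2.2. Notations

The cumulants of order $r$ are stored in the form

$$F_{\mathbf x}(z)=\frac1{r!}\sum_{i_1,\dots,i_r}\operatorname{cum}(x_{i_1},\dots,x_{i_r})\,z_{i_1}\cdots z_{i_r}.$$

Let $S_q$ be the space of homogeneous polynomials of degree $q$ in $\partial_1,\dots,\partial_n$. A vector $u\in\mathbb R^n$ is identified with the directional derivative $\partial_u\in S_1$. A *contraction* is an element $M=\sum m_{i_1\dots i_{r-2}}\partial_{i_1}\cdots\partial_{i_{r-2}}$ of $S_{r-2}$. The *contracted matrices* of a form $F$ of degree $r$ are

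$$\mathcal Q[M]=\operatorname{Hess}(MF),\qquad\text{so that}\qquad v'\mathcal Q[M]w=(vwM)F. \tag{4}$$

For $F=F_{\mathbf x}$ these are the matrices of [15, Definition 4]. The *full set* used by SJADE$_r$ corresponds to the monomial basis of $S_{r-2}$, which has $N_r(n)$ elements.

For a subspace $V\subset\mathbb R^n$, write $W=V^\perp$. A product of subspaces denotes the span of the products of their elements. In bases $(v_i)$ of $V$ and $(w_j)$ of $W$, the space $I_V=VWS_{r-2}$ is spanned by the *mixed* monomials, those that contain both a $v_i$ and a $w_j$. They index the cross-cumulants between $V$ and $W$.

### 2.3. Complete families

**Definition 1.** A family $M_1,\dots,M_m\in S_{r-2}$ is *complete* if, for every $\mathbf x$, the matrices $\mathcal Q[M_1],\dots,\mathcal Q[M_m]$ have the same common invariant subspaces as the full set. The least size of a complete family is denoted $m_r(n)$.

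The following standard fact allows arbitrary forms to be used in place of cumulants.

**Lemma 1.** *Let $F_r$ be a form of degree $r$ for each $r$ in a finite set of orders $\ge3$. For small $\delta>0$, some standardized vector with a positive density and Gaussian tails has the cumulant forms $\delta F_r$ on these orders.*

**Lemma 2.** *A family is complete if and only if*

$$M_1VW+\dots+M_mVW=I_V\quad\text{for every subspace }V. \tag{5}$$

*In that case its JBD criterion, the sum of the squared off-block entries, lies between two positive multiples of the criterion of the full set. The multiples do not depend on the cumulants, the orthonormal basis or the block sizes.*

*Proof of Lemmas 1 and 2.* See Appendix A. □

## 3. Spurious separation with too few matrices

The construction starts from one explicit form.

**Lemma 3.** *Let $g(\xi)=\xi_1^{r-2}\|\xi\|^2$ on $\mathbb R^d$, $d\ge1$. One of its contracted matrices is invertible, and their only common invariant subspaces are $0$ and $\mathbb R^d$.*

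**Theorem 4** (lower bound). *For each $r$ in a finite nonempty set $\mathcal O$ of orders, select fewer than $\mu_r(n)$ contractions. Let $e$ be any unit vector. There is a standardized $\mathbf x\in\mathbb R^n$, with a positive density and Gaussian tails, such that:*

(i) *$e$ is a common eigenvector of all the selected matrices, on all orders in $\mathcal O$;*

(ii) *on each order in $\mathcal O$, the full set has no nontrivial common invariant subspace. In particular, $\mathbf x$ is irreducible.*

The selected matrices thus report a scalar source that does not exist. Knowing the source dimensions does not remove the difficulty.

**Corollary 5.** *Let $n\ge3$, and select fewer than $\mu_r(n-1)$ contractions on each order in $\mathcal O$. There is a mixture of two irreducible sources, of dimensions $1$ and $n-1$, that the full set identifies on each of these orders, but for which the selected matrices admit an exact and incorrect JBD with block sizes $1$ and $n-1$.*

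*Proof of Lemma 3, Theorem 4 and Corollary 5.* See Appendix B. □

## 4. Cross-cumulant matrices of given rank

Theorem 4 rests on a count of equations for one splitting, of sizes $(1,n-1)$. To show that it is sharp, all splittings must be controlled, including cumulants for which many of the equations are dependent.

Fix bases $v_1,\dots,v_a$ of $V$ and $w_1,\dots,w_b$ of $W$, with $1\le a\le b$ and $a+b=n$. For a linear form $T$ on $I_V$, define the $ab\times N_r(n)$ *cross-cumulant matrix*

$$H(T)_{\rho,\gamma}=T(\rho\gamma),\qquad \rho=v_iw_j,\quad\gamma\text{ a monomial of degree }r-2.$$

Condition (5) fails at $V$ exactly when some $T\ne0$ satisfies $H(T)M_l=0$ for all $l$. Put

$$X_k=\{T:\operatorname{rank}H(T)=k\}.$$

Only nonempty $X_k$ are considered. Dimensions are those of semialgebraic sets [3].

### 4.1. Pivots and free monomials

Order the monomials of a given degree by increasing degree in the $v_i$. Break ties by the exponent of $v_a$, then by those of $v_{a-1},\dots,v_1,w_b,\dots,w_1$, a larger exponent coming later. This order is compatible with multiplication. It lists the rows $v_iw_j$, also written $(i,j)$, lexicographically.

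Add multiples of rows to later rows, and of columns to later columns. This reduces a matrix of rank $k$ to one with $k$ nonzero entries, in distinct rows and columns. Their positions are the *pivots* (the rank profile of [8]). The rank of each leading submatrix is the number of pivots it contains.

**Definition 2.** A position $(\rho,\gamma)$ is *covered* if it is a pivot, lies to the right of a pivot in its row, or lies below a pivot in its column. A mixed monomial $\alpha$ is *free* if all positions with $\rho\gamma=\alpha$ are covered. The *corner* of $\alpha$ is its position in row $(i,j)$, where $i$ and $j$ are the largest indices such that $v_i$ and $w_j$ divide $\alpha$.

Let $G$ be the set of pivot rows, and $G_1$ the set of rows whose pivot column contains no $v_i$. A set of rows is a *staircase* if, with $(i,j)$, it contains all $(i',j')$ such that $i'\le i$ and $j'\le j$.

**Lemma 6.** *The dimension of $X_k$ is at most the largest number of free monomials among the pivot patterns that occur in $X_k$ and for which $G$ and $G_1$ are staircases.*

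*Proof.* See Appendix C. □

### 4.2. The dimension estimate

**Proposition 7.** *There is an absolute constant $n_0$ such that the following holds. If $r\ge5$, or if $r=4$ and $n\ge n_0$, then for all $a,b$ and all $k\ge2$,*

$$\dim X_k+ab\le k\,(\mu_r(n)+1). \tag{6}$$

*Proof.* See Appendix D for $r\ge5$ and Appendix E for $r=4$. □

The term $ab$ in (6) is the dimension of the set of splittings. The factor $k$ is the number of conditions that $T$ imposes on each contraction.

## 5. The least size of a complete family

**Theorem 8** (main result). *Let $r\ge5$ and $n\ge2$, or $r=4$ and $n\ge n_0$. Then*

$$\lceil\mu_r(n)\rceil\le m_r(n)\le\lceil\mu_r(n)\rceil+1, \tag{7}$$

*and Lebesgue-almost every family of $\lceil\mu_r(n)\rceil+1$ contractions is complete. On order 3, $m_3(n)=n=N_3(n)$ for all $n\ge2$.*

Hence $m_r(n)/N_r(n)\to1/(r-1)$ as $n\to\infty$, for each $r\ge4$. On order 4, where $\mu_4(n)=(n^2+4n+6)/6$, asymptotically one third as many matrices as in SJADE are necessary and sufficient. A complete family is obtained with probability one by drawing Gaussian coefficients once, and it then serves all mixtures.

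The gap of one matrix in (7) can often be closed.

**Proposition 9.** *Let $m=\lceil\mu_r(n)\rceil$ and $c=(n-1)(m-\mu_r(n))$. Put $m'=m$ for odd $r$ and $m'=m-1$ for even $r$. If $\binom{m'+j-1}{j}$ is odd for some $j$ with $c<j\le n-1$, then $m_r(n)\ge m+1$. This is the case for every $n>2$ with $n\equiv2\pmod{2^r(r-1)!}$.*

*Proof of Theorem 8 and Proposition 9.* See Appendix F. □

Both values in (7) occur, since $\mu_r(2)=N_r(2)=r-1$. Table 1 gives the outcome in the dimensions of the two simulations of [15].

| $n$ | $r$ | SJADE$_r$ | $\mu_r(n)$ | $m_r(n)$ |
|---|---|---|---|---|
| 5 | 5 | 35 | 17.25 | 19 |
| 8 | 5 | 120 | 47 | 48 |
| 5 | 6 | 70 | 31.25 | 32 or 33 |
| 8 | 6 | 330 | 113 | 113 or 114 |

Table 1: Numbers of matrices. The first two rows use Proposition 9, with the odd numbers $\binom{21}{4}=5985$ and $\binom{47}{1}$.

## 6. Comparison with the case of a single mixture

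In Definition 1 the contractions are chosen before the mixture. When the mixture is fixed first, the required number is only linear in $n$. The proof is an elementary chain argument on the commutants used in [12].

**Proposition 10.** *For each fixed $\mathbf x$, $2n-2$ independent Gaussian contractions almost surely give the same invariant subspaces as the full set. For some irreducible $\mathbf x$, no choice of $n-2$ contractions does so.*

*Proof.* See Appendix G. □

## 7. Conclusion

The least number of fixed contractions that preserves the solutions of SJADE$_r$ has been determined to within one matrix, in every dimension for $r\ge5$ and in large dimension for $r=4$. For each $r\ge4$ it is asymptotic to $n^{r-2}/(r-1)!$, against $n^{r-2}/(r-2)!$ for the full set.

Three limitations should be noted. The constant $n_0$ has not been computed, so the upper bound on order 4 remains open in small dimensions. The constants in Lemma 2 have not been estimated. Finally, the sources of Theorem 4 are not claimed to satisfy the stronger rank condition of [15, Lemma 6], and fewer contractions might suffice under that condition.

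## Appendix A. Proof of Lemmas 1 and 2

*Lemma 1.* Let $R$ be the largest order and $\varphi$ the standard Gaussian density. Consider $\varphi(z)\big(1+q(z)\mathbf 1_{\|z\|\le1}\big)$, where $q$ is a polynomial of degree at most $R$. The map from $q$ to the moments of degrees $0,\dots,R$ is an affine bijection, because its linear part is a positive definite Gram matrix.

Prescribe mass one, zero mean, identity covariance, the cumulant forms $\delta F_r$, and zero cumulants on the other orders in $[3,R]$. The corresponding moments tend to the Gaussian ones as $\delta\to0$. Hence $q\to0$, and the density is positive for small $\delta$. □

*Lemma 2.* By (4), $V$ is invariant under the selected matrices exactly when $\sum_lM_lVW$ annihilates $F$. It is invariant under the full set exactly when $I_V$ annihilates $F$. The forms of degree $r$ are dual to $S_r$, and each is proportional to some $F_{\mathbf x}$ by Lemma 1. This proves the equivalence with (5).

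The criterion is the sum, over the blocks $V$, of $\sum_l\|\Pi_W\mathcal Q[M_l]\Pi_V\|_F^2$, where $\Pi$ denotes orthogonal projection. Under (5), this expression and its analogue for the full set are positive definite quadratic forms on the dual of $I_V$. Both depend continuously on $V$. Compactness of the Grassmannians bounds their ratio above and below. □

## Appendix B. Proof of the results of Section 3

*Lemma 3.* The contraction $\partial_1^{r-2}$ gives the invertible matrix $\operatorname{diag}(r!,2(r-2)!,\dots,2(r-2)!)$, whose first eigenvalue is simple. So a common invariant subspace, or its orthogonal complement, contains $e_1$. For $j\ge2$, the contraction $\partial_1^{r-3}\partial_j$ gives a nonzero multiple of $e_1e_j'+e_je_1'$. That subspace therefore contains every $e_j$. □

*Theorem 4.* By Lemma 1, it suffices to construct a suitable form separately on each order. Let $V=\mathbb Re$, and write $z=te+\xi$ with $\xi\in W$. If $m<\mu_r(n)$ contractions are selected, then

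$$\dim\sum_lM_lVW\le m(n-1)<\binom{n+r-2}{r-1}-1=\dim I_V.$$

So some nonzero form $F_0$, made of mixed monomials in $(t,\xi)$, is annihilated by $\sum_lM_lVW$. With $g$ as in Lemma 3, set

$$F=\lambda t^r+g(\xi)+\varepsilon F_0.$$

Property (i) holds for all $\lambda$ and $\varepsilon$.

To choose $\lambda$, consider the linear maps on $W$

$$D_\lambda(y)=t\,\partial_yg(\xi)-r\lambda\,t^{r-1}y'\xi.$$

The two terms have different degrees in $t$. The map $y\mapsto\partial_yg$ is injective, since $g$ has an invertible contracted matrix. Thus $D_1$ and $D_2$ are injective and their images meet only in $0$. Choose $\lambda\in\{1,2\}$ with $F_0\notin\operatorname{Im}D_\lambda$. For some $\kappa>0$,

$$\|\varepsilon F_0+D_\lambda(y)\|\ge\kappa(|\varepsilon|+\|y\|). \tag{B.1}$$

Suppose that (ii) fails along a sequence of positive $\varepsilon\to0$. At $\varepsilon=0$, one contracted matrix is a nonzero multiple of $ee'$. By Lemma 3, the only nontrivial invariant subspaces are then $V$ and $W$. After passing to a subsequence, and to complements if necessary, the invariant subspaces are therefore lines that tend to $V$.

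Write these lines as $O_yV$, with $O_y=\exp(ye'-ey')$, $y\in W$ and $y\to0$. The mixed part of $F\circ O_y$ must vanish. But it equals

$$\varepsilon F_0+D_\lambda(y)+O(\|y\|^2+\varepsilon\|y\|),$$

which contradicts (B.1). Hence there is no nontrivial invariant subspace for small $\varepsilon>0$. A reducible standardized vector has one by [15, Theorem 4], so $\mathbf x$ is irreducible. □

*Corollary 5.* Set $\partial_1=0$ in the selected contractions, and apply Theorem 4 on the last $n-1$ coordinates. This gives a source $\mathbf s_2$ and a vector $e$. Let $s_1$ be an independent scalar with nonzero cumulants on the orders in $\mathcal O$, and let $\mathbf x=(s_1,\mathbf s_2')'$.

Then $(0,e')'$ is an eigenvector of every selected matrix, which gives the incorrect JBD. Each full set contains a nonzero multiple of $e_1e_1'$. By (ii), its only nontrivial invariant subspaces are the two source subspaces. □

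## Appendix C. Proof of Lemma 6

Fix a pivot pattern. At an uncovered position $(\rho,\gamma)$, the leading submatrix has the form

$$\begin{pmatrix}B&p\\q'&T(\rho\gamma)\end{pmatrix}$$

and has the same rank as $B$. Hence $T(\rho\gamma)=q'B^+p$, where $B^+$ is the pseudo-inverse. The entries of $B$, $p$ and $q$ are values of $T$ at monomials that precede $\rho\gamma$. By induction along the order, $T$ is determined by its values at the free monomials. The semialgebraic set of all $T$ with this pattern thus has dimension at most the number of free monomials.

It remains to show that the $T$ for which $G$ and $G_1$ are staircases are dense in $X_k$, since a dense semialgebraic subset has the same dimension. This is a case of the theorem on generic initial ideals [9, Section 15.9]. A direct proof follows.

Fix $T$, and let $\beta(v,w)$ be the linear form $\gamma\mapsto T(vw\gamma)$. A row is a pivot row exactly when it is not in the span of the earlier rows. Choose the bases of $V$ and $W$ so that every initial segment of the rows $\beta(v_i,w_j)$ has the largest possible rank. This is a nonempty Zariski-open condition.

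If $(i,j)\notin G$, then $\beta(v_i,w_j)$ is a combination of earlier rows. By maximality it remains so, with differentiable coefficients, under small changes of the bases.

- Differentiating along $w_j\mapsto w_j+\tau w_{j+1}$ expresses $\beta(v_i,w_{j+1})$ through earlier rows.
- Differentiating along $v_i\mapsto v_i+\tau v_{i+1}$ expresses $\beta(v_{i+1},w_j)$ through the rows before $(i,j)$ and the rows $(i+1,j')$ with $j'<j$.

So $G$ is a staircase. The same argument, with $\gamma$ restricted to polynomials in $W$, applies to $G_1$. Changes of bases preserve $X_k$, and suitable ones exist arbitrarily near the identity. This proves density. □

## Appendix D. Proof of Proposition 7 for $r\ge5$

Write $N(s)=N_r(s)$ and $\mu=\mu_r(n)$. Let $f$ be the number of free monomials of a pattern as in Lemma 6.

Exactly $N(i+j)$ monomials have their corner in row $(i,j)$. If a free monomial has its corner in a row outside $G$, that corner lies in one of the $k$ pivot columns. Therefore

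$$f\le\sum_{(i,j)\in G}N(i+j)+k(ab-k). \tag{D.1}$$

**Step 1.** The mean of $N(i+j)$ over the $a\times b$ rectangle is at most $\mu$. Indeed, the multiset of the values $i+j$ is the union of the integer intervals $[2+h,n-h]$, $0\le h<a$. These have a common midpoint and $N$ is convex. Its mean on each of them is thus at most its mean on $[2,n]$, which is $\mu$ by (3).

**Step 2.** The function

$$\psi(i,j)=N(i+j)-\tfrac32(2i-1)(2j-1)$$

is nondecreasing in each variable. Let $s=i+j$, so that $j\le s-1$. Since $r\ge5$ and $s$ is an integer,

$$\psi(i+1,j)-\psi(i,j)=\binom{s+r-3}{r-3}-3(2j-1)\ge\binom{s+2}2-3(2s-3)=\frac{(s-4)(s-5)}2\ge0.$$

The other variable is symmetric.

**Step 3.** The mean of $\psi$ on the staircase $G$ is at most its mean on the rectangle. For each $i$, the mean over an initial segment of the values $j$ is at most the mean over all $j$. The latter is nondecreasing in $i$, while the lengths of the segments are nonincreasing. Chebyshev's sum inequality gives the claim.

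The mean of $(2i-1)(2j-1)$ on the rectangle is $ab$. With Step 1, this yields

$$\sum_G\psi\le k\left(\mu-\tfrac32ab\right).$$

**Step 4.** There are $(2i-1)(2j-1)$ ordered pairs of cells with coordinatewise maximum $(i,j)$. If this maximum is in $G$, so are both cells. Hence $\sum_G(2i-1)(2j-1)\le k^2$, and

$$\sum_GN(i+j)\le k\mu-\tfrac32k(ab-k).$$

Inserting this into (D.1) gives, for $2\le k\le ab$,

$$f+ab\le k(\mu+1)-\left(\tfrac k2-1\right)(ab-k)\le k(\mu+1).\qquad\square$$

## Appendix E. Proof of Proposition 7 for $r=4$

The bound (D.1) is too weak on order 4, and positions other than the corner must be used. Write $\mu(s)=(s^2+4s+6)/6$, and let $f$ be as in Appendix D. The goal is $f+ab\le k(\mu(n)+1)$.

The columns $ww$, $vw$ and $vv$ come in this order, and are said to have types 1, 2 and 3. A mixed monomial has type $t$ if its degree in the $v_i$ is $t$. All its positions then lie in columns of type $t$. Let $k_t$ and $f_t$ be the numbers of pivots and of free monomials of type $t$.

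For a monomial $\alpha$ of type $t$, give its position in row $v_iw_j$ the weight

$$\frac{(\text{exponent of }v_i\text{ in }\alpha)\,(\text{exponent of }w_j\text{ in }\alpha)}{t(4-t)}.$$

The positions of each monomial have total weight one.

### E.1. The case $b\ge300a$

Let $\ell_1\ge\dots\ge\ell_a$ be defined by $G_1=\{(i,j):j\le\ell_i\}$, and put $P_i=\ell_1+\dots+\ell_i$, with $P_0=0$. Let $u_i$ count the free monomials of type 1 that contain $v_i$. Let $\Gamma_i$ consist of the $P_i$ columns of type 1 whose pivot row has first index at most $i$.

A covered position $(v_iw_j,\gamma)$ of type 1 has $j\le\ell_i$ or $\gamma\in\Gamma_i$. With $\ell=\ell_i$ and $c=b-\ell$, this gives three bounds:

$$u_i\le\binom{\ell+2}3+cP_i, \tag{E.1}$$

$$u_i\le\frac{\ell(b+1)(b+2)}6+\frac{(c+2)P_i}3, \tag{E.2}$$

$$u_i\le(2P_i)^{3/2}\quad\text{if }\ell=0. \tag{E.3}$$

The first counts corners. The second adds weights: on type 1, a row weighs $(b+1)(b+2)/6$, and the $c$ positions with $j>\ell$ in a column weigh at most $(c+2)/3$. For the third, all quadratic divisors of the cubic in $W$ must lie in $\Gamma_i$. If $B$ is the adjacency matrix of $\Gamma_i$, viewed as a graph with loops, then $u_i\le\operatorname{tr}B^3\le(\operatorname{tr}B^2)^{3/2}$.

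Row $(i,j)$ contains the corners of $ij+\binom{i+1}2$ monomials of types 2 and 3. The sum of these numbers over $j\le\ell$ is $i\ell(\ell+i+2)/2$. Define

$$\sigma_i=P_i\,\mu(b+i)-P_{i-1}\,\mu(b+i-1)-u_i-\frac{i\ell_i(\ell_i+i+2)}2.$$

By telescoping, $k_1\mu(n)-\sum_i\sigma_i$ bounds the number of free monomials that have type 1 or have their corner in a row of $G_1$.

The corner of any other free monomial is covered by a pivot of type 2 or 3. Such a pivot accounts for at most $2ab$ of these corners in its row and $ab$ in its column. Thus

$$f\le k_1\mu(n)-\sum_i\sigma_i+3ab(k-k_1). \tag{E.4}$$

Note that $4ab\le\mu(n)$. If $k_1=0$, all $\sigma_i$ vanish and $f+ab\le4abk\le k\mu(n)$. If $k_1\ge1$, it suffices by (E.4) to prove

$$\sum_i\sigma_i\ge ab-k_1=\sum_i(b-\ell_i). \tag{E.5}$$

The terms are bounded using $\mu(s)-\mu(s')=(s-s')(s+s'+4)/6$.

- For $i=1$, (E.1) gives
$$\sigma_1\ge\ell\big(\mu(b+1)-\mu(\ell+1)\big)-c\ell=\frac{c\ell(b+\ell)}6.$$
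- For $i\ge2$ and $\ell\ge1$, put $E=P_i-i\ell\ge\ell_1-\ell$. Then (E.2) and $(i-1)(b-1)\ge4i$ give
$$\sigma_i\ge\frac\ell6\big[(i-1)(b-1)+i(c-4)\big]+\frac{2\ell+2i-1}6E\ge\frac c3+\frac{5E}6.$$
- For $i\ge2$ and $\ell=0$, (E.3) and $P_i\le ab\le b^2/300$ give
$$\sigma_i\ge\frac{P_ib}3-P_i\sqrt{8P_i}\ge\frac{P_ib}6.$$

All $\sigma_i$ are therefore nonnegative. If $\ell_1<b$, then $\sigma_1\ge(b^2-1)/6\ge ab$. If $\ell_1=b$, then $E\ge c$ and $P_i\ge b$, so that $\sigma_i\ge b-\ell_i$ for every $i$. In both cases (E.5) holds.

### E.2. The case $b<300a$

Here $a>n/301$. All implied constants below are absolute.

**Step 1: weighted counts.** A position has weight $1/3$ on types 1 and 3, and $1/4$ on type 2, unless its row and column share a variable. Each row and each column has $O(n)$ such exceptions. The positions counted below lie in $O(k)$ rows and columns, so the exceptions contribute $O(kn)$.

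Let $G_2\supset G_1$ be the set of rows with a pivot of type 1 or 2. Let $\zeta(\rho)$ be the number of rows outside $G$ that precede $\rho$, and put $Z=\sum_{G_2}\zeta(\rho)$.

A covered position of type 1 lies in a row of $G_1$ or below a pivot of type 1. Hence

$$f_1\le\frac{k_1b^2}6+\frac13\sum_{\rho\in G_1}\big(ab-k_1-\zeta(\rho)\big)+O(kn).$$

On type 2, the positions $(\rho,\gamma)$ and $(\gamma,\rho)$ belong to the same monomial. If it is free and $(\rho,\gamma)\notin G_2\times G_2$, one of these two positions has its row outside $G_2$. That position must lie below a pivot of type 2. Hence

$$f_2\le\frac{(k_1+k_2)^2}4+\frac12\sum_{\rho\in G_2\setminus G_1}\big(ab-k_1-k_2-\zeta(\rho)\big)+O(kn).$$

Since $ab/2\le b^2/6+ab/3=(n^2-a^2)/6$, these add up to

$$f_1+f_2\le(k_1+k_2)\frac{n^2-a^2}6-\frac{k_1^2+k_2^2}{12}-\frac Z3+O(kn). \tag{E.6}$$

On type 3, adding weights and counting corners give respectively

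$$f_3\le\frac{ka^2}6+\frac{k_3ab}3+O(kn),\qquad f_3\le\sum_{(i,j)\in G}\binom{i+1}2+k_3ab. \tag{E.7}$$

**Step 2: a uniform saving.** There is $\eta>0$ such that $f\le(1/6-\eta)kn^2$ for all large $n$.

Otherwise, some sequence of patterns with $n\to\infty$ satisfies $f\ge(1/6-o(1))kn^2$. By (E.6) and the first bound in (E.7),

$$f\le\frac{kn^2}6-\frac{k_3b^2}6-\frac{k_1^2+k_2^2}{12}-\frac Z3+O(kn).$$

Along the sequence, therefore, $k_3=o(k)$, $k=o(n^2)$ and $Z=o(kn^2)$.

Now $\zeta(v_iw_j)\ge(i-1)b-k$, so that

$$\sum_{(i,j)\in G}i\le\frac{Z+k^2}b+k+k_3a=o(kn).$$

The second bound in (E.7) gives $f_3=o(kn^2)$. Then (E.6) gives $f\le k(n^2-a^2)/6+o(kn^2)$. This is a contradiction, because $a>n/301$.

For $k\ge1/(4\eta)$, it follows from $ab\le n^2/4$ that $f+ab\le kn^2/6\le k\mu(n)$.

**Step 3: bounded rank.** Let $2\le k<1/(4\eta)$. Let $Y$ be the set of the at most $4k$ variables that occur in a pivot row or column.

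Suppose that a mixed monomial has two factors outside $Y$, counted with multiplicity. One of them can be paired with one of the other two factors to form a row $vw$. The second then lies in the column. This position is in neither a pivot row nor a pivot column, so the monomial is not free.

Hence $f\le n(4k)^3=O(n)$. For large $n$,

$$f+ab\le O(n)+\frac{n^2}4\le\frac{n^2}3\le k\mu(n).\qquad\square$$

## Appendix F. Proof of Theorem 8 and Proposition 9

*Theorem 8.* The lower bound is Theorem 4. Let $m\ge\mu_r(n)+1$ and $N=N_r(n)$. By Lemma 2, an incomplete family admits a subspace $V$, of dimension $1\le a\le n/2$, and a linear form $T$ on $I_V$ of norm one, with $H(T)M_l=0$ for all $l$. Fix $a$ and $k=\operatorname{rank}H(T)$. It suffices to show that the corresponding families form a set of dimension less than $mN$.

For $k\ge2$, Proposition 7 bounds the dimension of the set of all $(V,T,M_1,\dots,M_m)$ by

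$$ab+(\dim X_k-1)+m(N-k)\le mN-1.$$

Projection onto the families does not increase dimension.

For $k=1$, represent $T$ by a form $F$. Then $\partial_v\partial_wF=B(v,w)h$, for a nonzero bilinear form $B$ and a form $h$ of degree $r-2$ and norm one. Choose $v_0,w_0$ with $B(v_0,w_0)=1$. If $B(v,w_0)=0$, then $\partial_vh=\partial_{v_0}\partial_v\partial_{w_0}F=0$. Likewise $\partial_wh=0$ if $B(v_0,w)=0$.

So $h$ depends on at most two linear forms. The set of such $h$ has dimension at most $2(n-2)+r-2$. Each $h$ imposes the $m$ independent conditions $M_lh=0$. It is thus enough that $m\ge2n+r-5$. For $r=4$ this follows from

$$\mu_4(n)+1-(2n-1)=\frac{(n-4)^2+2}6>0.$$

For $r\ge5$, the increments of $N_r(s)$ are at least 6 when $s\ge2$. Then (3) gives $\mu_r(n)\ge r-1+3(n-2)$, which suffices.

Finally, let $r=3$, so that contractions are vectors. Fewer than $n$ of them are orthogonal to some unit vector $u$. For $F=(u'z)^3$, all selected matrices vanish, whereas $\mathcal Q[u]=6uu'$ does not leave every subspace invariant. □

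*Proposition 9.* The standard properties of Stiefel–Whitney classes are used [13]. Suppose that $M_1,\dots,M_m$ is complete. Apply (5) to $V=\mathbb Re$ and cancel the factor $e$. This gives

$$\mathbb Re^{r-1}+M_1e^\perp+\dots+M_me^\perp=S_{r-1}\qquad\text{for every }e\ne0.$$

Let $L$ be the tautological line bundle over $\mathbb{RP}^{n-1}$. The identity defines a surjection from $L^{\otimes(r-1)}\oplus(L^\perp)^{\oplus m}$ onto a trivial bundle. By (3), its kernel has rank $c$.

In $H^*(\mathbb{RP}^{n-1};\mathbb F_2)=\mathbb F_2[\theta]/(\theta^n)$, the total Stiefel–Whitney class of this kernel is

$$\big(1+(r-1)\theta\big)(1+\theta)^{-m}=(1+\theta)^{-m'}=\sum_j\binom{m'+j-1}j\theta^j.$$

The terms of degree greater than $c$ must vanish. This proves the first assertion.

The function $(r-1)!\,\mu_r(n)$ is a polynomial in $n$ with integer coefficients. For the stated $n$, it follows that $\mu_r(n)$ is an integer congruent to $\mu_r(2)=r-1$ modulo $2^r$. Thus $c=0$, and the largest power $j$ of 2 that divides $m'$ satisfies $j<2^r\le n-1$. Since $m'/j$ is odd, the coefficient of $\theta^j$ in $(1+\theta)^{-m'}=(1+\theta^j)^{-m'/j}$ is 1. □

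## Appendix G. Proof of Proposition 10

A unital $*$-algebra of complex matrices is isomorphic to a direct sum of full matrix algebras, of sizes $p_t$. Call $\sum_t(2p_t-1)$ its height.

A proper unital $*$-subalgebra has smaller height. Indeed, its sizes $q_s$ satisfy $p_t=\sum_sa_{ts}q_s$, where $(a_{ts})$ is a nonnegative integer matrix with no zero row or column. Therefore

$$\sum_t(2p_t-1)\ge\sum_{t,s}a_{ts}(2q_s-1)\ge\sum_s(2q_s-1).$$

Equality forces $(a_{ts})$ to be a permutation matrix, and then the algebras coincide.

Let $C_j$ be the complex commutant of the first $j$ random matrices. If $C_j$ is larger than the commutant of the full set, the $M$ for which $\mathcal Q[M]$ commutes with $C_j$ form a proper subspace. Then $C_{j+1}\subsetneq C_j$ almost surely. The height starts at $2n-1$ and is at least 1, so the commutants agree after $2n-2$ steps. They then contain the same orthogonal projectors, which proves the first assertion.

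For the second, take $F_{\mathbf x}$ proportional to the form $g$ of Lemma 3 on $\mathbb R^n$. In every contracted matrix of $g$, the trailing $(n-1)\times(n-1)$ block is scalar. Given $n-2$ such matrices, some nonzero vector is orthogonal to $e_1$ and to all their first columns. It is a common eigenvector, whereas the full set has none. □
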